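# Second-Order Necessary Conditions for an Extremum without Closedness or Regularity Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**—A second-order necessary condition is obtained for minimization problems in Banach spaces with a constraint $\Phi(x)\in Q$. The set $Q$ is closed and convex, the objective is twice differentiable at the solution, and $\Phi$ is three times differentiable there. Neither closedness of ranges nor a constraint qualification is assumed. The multipliers depend on a small parameter, and the second derivative of the generalized Lagrangian is bounded below by a weighted square of its first derivative instead of by zero. When $\Phi$ takes values in a finite-dimensional space, the weight is found with the best constant. The result implies a strict strengthening of a theorem of Avakov, Arutyunov, and Izmailov. It also yields ordinary Lagrange multipliers under a condition weaker than Robinson's.

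## 1. INTRODUCTION

Let $X$ and $Z$ be Banach spaces and let $Q\subset Z$ be closed and convex. The subject of this paper is the problem
$$f(x)\to\min,\qquad \Phi(x)\in Q. \tag{1.1}$$
Unless stated otherwise, $f\colon X\to\mathbb R$ is twice and $\Phi\colon X\to Z$ is three times Fréchet differentiable at a feasible point $x_*$. After translations, $f(x_*)=0$ and $\Phi(x_*)=0\in Q$. Derivatives written without an argument are taken at $x_*$.

Once its inactive constraints are discarded, the mathematical programming problem with constraints $F(x)=0$ and $g(x)\le0$ is the case
$$Z=Y\times\mathbb R^m,\qquad \Phi=(F,g),\qquad Q=K:=\{0\}\times\mathbb R^m_- . \tag{1.2}$$

For irregular constraints, Avakov [2] introduced the generalized Lagrangian
$$L_2(x,h,\lambda_0,\nu^1,\nu^2)=\lambda_0f(x)+\langle\nu^1,\Phi(x)\rangle+\langle\nu^2,\Phi'(x)h\rangle .$$
The main result of Avakov, Arutyunov, and Izmailov [1, Theorem 4] concerns a local solution $x_*$ of (1.1), (1.2) and a direction in the cone
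$$C_2=\{h\in X\mid \langle f',h\rangle\le0,\ \Phi'h\in K,\ \Phi''[h,h]\in K+\operatorname{im}\Phi'\}.$$
It assumes that
$$\operatorname{im}F'\quad\text{and}\quad \operatorname{im}F'+F''[h,\ker F']\quad\text{are closed}. \tag{1.3}$$
It provides $\lambda_0\ge0$ and $\nu^1,\nu^2\in K^\circ=Y^*\times\mathbb R^m_+$, with $(\lambda_0,\nu^2)\ne0$, such that
$$\frac{\partial L_2}{\partial x}(x_*,h,\lambda_0,\nu^1,\nu^2)=0,\qquad \Phi'^*\nu^2=0, \tag{1.4}$$
$$\frac{\partial^2L_2}{\partial x^2}\Bigl(x_*,h,\lambda_0,\nu^1,\tfrac13\nu^2\Bigr)[h,h]\ge0. \tag{1.5}$$

This theory has been developed in several ways. Equality constraints with nonclosed $\operatorname{im}F'$ were studied by means of 2-regularity in [3]. In [4], general closed convex sets $Q$ were treated under qualification conditions of 2-regularity type, with a term for the curvature of $Q$. The work closest to ours, besides [1, 4], is that of Gfrerer [5, 6]. He derives second-order conditions for abstract constraints, including degenerate ones, from asymptotic conditions with approximate multipliers. For approximate and mixed-order stationarity, see also [7–9]. Conditions of a different kind, based on the index of the Hessian, are surveyed in [10].

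Assumption (1.3) cannot simply be deleted from the theorem of [1]. For instance, take $m=0$, an injective linear $F$ with dense nonclosed range, and a linear $f\notin\operatorname{im}F^*$. We therefore let the multipliers depend on a parameter, and show that the resulting error in (1.4) reinforces (1.5).

For problem (1.1), (1.2), Theorem 1 gives the following without (1.3). Let $\langle f',h\rangle\le0$ and $\Phi'h\in K$. Then for small $t>0$ there are $\lambda_0\ge0$ and $\nu^2=t\nu^1\in K^\circ$ such that $\lambda_0+\|\nu^2\|=1$ and
$$\frac{\partial^2L_2}{\partial x^2}\Bigl(x_*,h,\lambda_0,\nu^1,\tfrac13\nu^2\Bigr)[h,h]\ \ge\ \frac{\bigl\|\frac{\partial L_2}{\partial x}(x_*,h,\lambda_0,\nu^1,\nu^2)\bigr\|^2}{t\,\bigl(3\|\langle\nu^2,\Phi''\rangle\|+o(1)\bigr)}-o(1). \tag{1.6}$$
The theorem covers every closed convex $Q$ and allows $h$ to vary with $t$. The use of approximate multipliers is not new, but to our knowledge the lower bound in (1.6) is. The remaining results are as follows.

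- If $\dim Z<\infty$, the factor 3 can be replaced by 1, which is optimal (Theorem 2). Under an additional sign condition, the necessary condition is the nonstrict form of a sufficient one (Theorem 3).
- The lower bound contains information that parabolic curves do not provide, even for a finite-dimensional problem that is 2-regular in the direction considered (Example 2).
- The classical second-order condition with ordinary multipliers holds under a qualification condition weaker than Robinson's (Theorem 4).
- Under (1.3), we obtain exact multipliers and a strictly stronger form of the theorem of [1] (Theorem 5).

We do not know the best factor in (1.6) for infinite-dimensional $Z$; it lies between 1 and 3.

Our notation is as follows. The closed ball of radius $d$ about zero is $B_d$. The support function of a set $P$ is $\sigma_P$, and $\sigma=\sigma_Q\ge0$. For $\nu\in Z^*$, we put $H_\nu[u,v]=\langle\nu,\Phi''[u,v]\rangle$, and $\|H_\nu\|$ is the norm of this bilinear form. A pair $(\lambda_0,\nu)\in\mathbb R\times Z^*$ is *normalized* if $\lambda_0\ge0$, $\lambda_0+\|\nu\|=1$, and $\sigma(\nu)<\infty$. The letter $c$ denotes various constants independent of $t$.

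## 2. AUXILIARY RESULTS

A nonnegative function $\varphi$ with 1-Lipschitz derivative on the whole space satisfies Glaeser's inequality $\|\varphi'\|^2\le2\varphi$ [11]. The first lemma is an analog for mappings that avoid a convex set. Its proof uses Ekeland's principle [12].

**Lemma 1.** *Let $U$ and $V$ be Banach spaces and let $P\subset V$ be closed and convex. Let $\Psi\colon B_d\subset U\to V$ have a 1-Lipschitz derivative. Suppose that $\Psi(B_d)\cap P=\varnothing$ and $\operatorname{dist}(\Psi(0),P)<d^2$.*

*Then for every $\eta>0$ there is $\alpha\in V^*$ with $\|\alpha\|=1$ and*
$$\|\Psi'(0)^*\alpha\|^2\le6\bigl(\langle\alpha,\Psi(0)\rangle-\sigma_P(\alpha)\bigr)+\eta .$$

**Proof.** Put $\theta(u)=\operatorname{dist}(\Psi(u),P)+\|u\|^2$ and fix $\gamma>0$. Ekeland's principle gives a point $\bar u$ with $\theta(\bar u)\le\theta(0)$ that minimizes $\theta+\gamma\|\cdot-\bar u\|$ on $B_d$. In particular, $s=\|\bar u\|<d$.

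The continuous convex function
$$v\mapsto\operatorname{dist}(\Psi(\bar u)+\Psi'(\bar u)v,P)+\|\bar u+v\|^2+\gamma\|v\|$$
differs from $\theta(\bar u+v)+\gamma\|v\|$ by $o(\|v\|)$. Hence it is minimal at $v=0$. Thus there are subgradients $\alpha$ of $\operatorname{dist}(\cdot,P)$ at $\Psi(\bar u)$ and $u^*$ of $\|\cdot\|^2$ at $\bar u$ such that
$$\|\Psi'(\bar u)^*\alpha+u^*\|\le\gamma .$$
Here $\|u^*\|=2s$ and $\langle u^*,\bar u\rangle=2s^2$.

Put $\varphi=\langle\alpha,\Psi(\cdot)\rangle-\sigma_P(\alpha)$. Since $\Psi(\bar u)\notin P$, we have $\|\alpha\|=1$ and $\varphi(\bar u)=\operatorname{dist}(\Psi(\bar u),P)>0$. Therefore
$$\varphi(0)\ge\varphi(\bar u)-\langle\varphi'(\bar u),\bar u\rangle-\tfrac12s^2\ge\tfrac32s^2-\gamma s,\qquad \|\varphi'(0)\|\le3s+\gamma .$$
It follows that $\|\varphi'(0)\|^2\le6\varphi(0)+12\gamma d+\gamma^2$. It remains to take $\gamma$ small. ∎

In finite dimensions, a topological argument gives more. It combines Brouwer's theorem, used for multiplier rules by Halkin [13], with Browder's partition-of-unity argument [14].

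**Lemma 2.** *Let $\Omega$ be a nonempty convex subset of a normed space, $V$ a finite-dimensional normed space, and $\Sigma$ the unit sphere of $V^*$. Let $P\subset V$ be nonempty and convex, and let $\Psi\colon\Omega\to V\setminus P$ be continuous. Suppose that $\psi\colon\Sigma\times\Omega\to\mathbb R$ is continuous in the first argument, convex in the second, and satisfies $\psi(\alpha,u)\ge\langle\alpha,\Psi(u)\rangle$.*

*Then there is $\alpha\in\Sigma$ such that $\psi(\alpha,u)\ge\sigma_P(\alpha)$ for all $u\in\Omega$.*

**Proof.** Otherwise, $\Sigma$ is covered by finitely many open sets $\{\alpha\mid\psi(\alpha,u_j)<\langle\alpha,p_j\rangle\}$ with $u_j\in\Omega$ and $p_j\in P$. Take a subordinate partition of unity $\{\chi_j\}$, and put $u(\alpha)=\sum\chi_j(\alpha)u_j$ and $p(\alpha)=\sum\chi_j(\alpha)p_j$. By convexity, $T(\alpha)=\Psi(u(\alpha))-p(\alpha)$ satisfies $\langle\alpha,T(\alpha)\rangle<0$ on $\Sigma$.

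Extend $u$ to the unit ball by $u(s\alpha)=su(\alpha)+(1-s)u_1$ for $0\le s\le1$, and extend $p$ in the same way. Then $T$ is continuous and has no zero on the ball. Identify $V$ with $V^*$ through an inner product. By Brouwer's theorem, $T/\|T\|_{V^*}$ has a fixed point $\alpha$. This point lies in $\Sigma$ and satisfies $\langle\alpha,T(\alpha)\rangle>0$, a contradiction. ∎

We also need three standard facts about Banach spaces and bounded linear operators.

**(F1)** *Hoffman's lemma* [15, Theorem 2.200]. Suppose that $A$ has closed range and $l_1,\dots,l_k$ are continuous linear functionals. Then the distance from any $u$ to $\{v\mid Av=0,\ \langle l_i,v\rangle\le0\ \forall i\}$ is at most a constant times $\|Au\|+\sum_i\max\{0,\langle l_i,u\rangle\}$.

**(F2)** *Closed ranges* [16, Section 2.1; 1, Proposition 1]. If $\operatorname{im}A$ and $B(\ker A)$ are closed, then the operator $(A,B)$ and its adjoint have closed ranges. An operator range of finite codimension is closed.

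**(F3)** *The Robinson–Ursescu theorem* [15, Theorem 2.70]. If a multifunction $M$ has closed convex graph, $0\in M(0)$, and $0$ is interior to the range of $M$, then $0\in\operatorname{int}M(B_1)$.

## 3. SECOND-ORDER NECESSARY CONDITIONS IN BANACH SPACES

For $t>0$, $h\in X$, and $(\lambda_0,\nu)\in\mathbb R\times Z^*$, set
$$\rho=\frac{\partial L_2}{\partial x}\Bigl(x_*,h,\lambda_0,\frac\nu t,\nu\Bigr)=\lambda_0f'+\frac1t\Phi'^*\nu+(\Phi''[h])^*\nu,$$
$$S=\frac{\partial^2L_2}{\partial x^2}\Bigl(x_*,h,\lambda_0,\frac\nu t,\frac\nu3\Bigr)[h,h]+\frac{2\lambda_0}t\langle f',h\rangle+\frac2{t^3}\bigl(\langle\nu,t\Phi'h\rangle-\sigma(\nu)\bigr). \tag{3.1}$$
Equivalently, $\frac12t^3S=\ell-\sigma(\nu)$, where
$$\ell=t\lambda_0\Bigl(t\langle f',h\rangle+\frac{t^2}2f''[h,h]\Bigr)+\Bigl\langle\nu,\ t\Phi'h+\frac{t^2}2\Phi''[h,h]+\frac{t^3}6\Phi'''[h,h,h]\Bigr\rangle .$$
The last term of (3.1) accounts for the curvature of $Q$. We work with the sets of almost critical directions
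$$\Pi_R(t)=\{h\in B_R\mid\langle f',h\rangle\le Rt,\ \operatorname{dist}(t\Phi'h,Q)\le Rt^2\}.$$

**Theorem 1.** *Let $x_*$ be a local solution of* (1.1), *and let $R>0$ and $\varepsilon\in(0,1]$.*

*Then there is $t_0>0$ such that, for every $t\in(0,t_0]$ and every $h\in\Pi_R(t)$, some normalized pair $(\lambda_0,\nu)$ satisfies*
$$S+\varepsilon\ \ge\ \frac{\|\rho\|^2}{t\,(3\|H_\nu\|+\varepsilon)} \tag{3.2}$$
*and*
$$\|\rho\|^2\le c\,t\,(t+\|\nu\|)(S+2). \tag{3.3}$$
*The constant $c$ does not depend on $t$, $h$, or $\varepsilon$.*

**Proof.** Equip $V=\mathbb R\times Z$ with the maximum norm $|\cdot|$. Put $\delta=\varepsilon/12$ and
$$\Psi_0(x)=\bigl(\langle f',x\rangle+\tfrac12f''[x,x],\ \Phi(x_*+x)\bigr).$$
Introduce the equivalent norm on $V$ whose unit ball is the closed convex hull of
$$\{\Psi_0''(0)[u,v]+\delta y\mid u,v\in B_1,\ |y|\le1\}.$$
The dual norm of $\alpha=(\alpha_0,\alpha_1)$ is then
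$$\|\alpha_0f''+H_{\alpha_1}\|+\delta(|\alpha_0|+\|\alpha_1\|).$$
Since $\Psi_0''$ exists near zero and is continuous at zero, $\Psi_0'$ is 1-Lipschitz near zero in the new norm.

Put $P=\mathbb R_-\times Q$ and $\Psi(u)=\Psi_0(th+u)+(\varepsilon t^2/8,0)$. All estimates below are uniform in $h\in\Pi_R(t)$. By the definition of $\Pi_R(t)$, there is $N$ such that $\operatorname{dist}(\Psi(0),P)<N^2t^2$ in the new norm for all small $t$. For small $t$ and $u\in B_{Nt}$, the first component of $\Psi(u)$ is strictly greater than $f(x_*+th+u)$. Local optimality therefore gives $\Psi(B_{Nt})\cap P=\varnothing$.

Apply Lemma 1 with $d=Nt$ and $\eta=t^4$. The resulting $\alpha$ has $\sigma_P(\alpha)<\infty$, so $\alpha_0\ge0$. We can thus write $\alpha=(t\lambda_0,\nu)/n$, where $(\lambda_0,\nu)$ is normalized and
$$n=\|t\lambda_0f''+H_\nu\|+\delta(t\lambda_0+\|\nu\|)>0 .$$
Taylor's formula gives
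$$\langle(t\lambda_0,\nu),\Psi(0)\rangle-\sigma(\nu)\le\tfrac12t^3\bigl(S+\tfrac\varepsilon4+o(1)\bigr),\qquad \Psi'(0)^*(t\lambda_0,\nu)=t(\rho+e),$$
where $\|e\|\le ct$ with $c$ independent of $\varepsilon$. As $n$ is bounded, the lemma yields, for small $t$,
$$\|\rho+e\|^2\le3nt\,(S+\varepsilon/2). \tag{3.4}$$

For small $t$, we also have $3n\le3\|H_\nu\|+\varepsilon/2$. By the Cauchy–Schwarz inequality and (3.4),
$$\frac{\|\rho\|^2}{3n+\varepsilon/2}\le\frac{\|\rho+e\|^2}{3n}+\frac{\|e\|^2}{\varepsilon/2}\le t(S+\varepsilon)$$
for small $t$. This proves (3.2). Finally, (3.3) follows from (3.4), since $n\le c(t+\|\nu\|)$, $\|e\|\le ct$, and $S+2\ge1$. ∎

From now on we apply the theorem with $\varepsilon=\varepsilon(t)$ tending to zero sufficiently slowly. If $Q=K$, $\langle f',h\rangle\le0$, and $\Phi'h\in K$, then $\nu\in K^\circ$ and the last two terms of (3.1) are nonpositive. This gives (1.6).

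The definition of $\rho$ and the inequality $S\ge-1$ imply
$$\|\Phi'^*\nu\|\le ct(1+\|\rho\|),\qquad \sigma(\nu)\le ct^2(1+\|\rho\|). \tag{3.5}$$

To compare Theorem 1 with conditions expressed through tangent sets, let $T^3(h)$ be the set of pairs $(\xi,\zeta)\in X\times Z$ such that
$$\operatorname{dist}\Bigl(t\Phi'h+\frac{t^2}2\bigl(\Phi'\xi+\Phi''[h,h]\bigr)+\frac{t^3}6\zeta,\ Q\Bigr)=o(t^3),\qquad t\to0+ .$$
In the case (1.2), this set is nonempty for every $h\in C_2$. Put
$$\Theta(\lambda_0,\nu;\xi,\zeta)=\lambda_0\bigl(\langle f',\xi\rangle+f''[h,h]\bigr)+\bigl\langle\nu,\ \Phi''[h,\xi]+\tfrac13(\Phi'''[h,h,h]-\zeta)\bigr\rangle .$$

**Corollary 1.** *Let $x_*$ be a local solution of* (1.1), *$\langle f',h\rangle\le0$, and $T^3(h)\ne\varnothing$.*

*Then the multipliers of Theorem* 1 *satisfy $\rho=O(\sqrt t)$. For each $(\xi,\zeta)\in T^3(h)$, they also satisfy*
$$\Theta(\lambda_0,\nu;\xi,\zeta)\ge\frac{\|\rho\|^2}{t\,(3\|H_\nu\|+\varepsilon(t))}-o(1). \tag{3.6}$$
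*In particular, for each of their weak-star limit points $(\bar\lambda_0,\bar\nu)$ as $t\to0+$,*
$$\Phi'^*\bar\nu=0,\qquad\sigma(\bar\nu)=0,\qquad\Theta(\bar\lambda_0,\bar\nu;\xi,\zeta)\ge0\quad\forall\,(\xi,\zeta)\in T^3(h). \tag{3.7}$$

**Proof.** For a suitable $R$, we have $h\in\Pi_R(t)$ for all small $t$. Estimating $\sigma(\nu)$ from below by means of the curve in the definition of $T^3(h)$, we obtain
$$S\le\Theta(\lambda_0,\nu;\xi,\zeta)-\langle\rho,\xi\rangle+o(1).$$
Hence (3.3) gives $\|\rho\|^2\le ct(1+\|\rho\|)$, so $\rho=O(\sqrt t)$. Now (3.6) follows from (3.2), and (3.7) follows from (3.5) and (3.6). ∎

Condition (3.7) is of the type obtained by testing parabolic curves, as in [1, 4]. The limit pair is nonzero if $\dim Z<\infty$, and also under 2-regularity (Remark 1 below). In general it may vanish. The next example shows that Theorem 1 can be informative when 2-regularity and both parts of (1.3) fail.

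**Example 1.** Let $X=\mathbb R\times\ell_2$, $Z=\ell_2$, $Q=\{0\}$, $x_*=0$, and
$$\Phi(s,u)=Au+su+\mathcal B[u,u]+s^3y,\qquad f(s,u)=\kappa s^2+\langle l,u\rangle .$$
Here $A=\operatorname{diag}(1/k)$, $\mathcal B$ is any bounded bilinear mapping, and $l,y\in\ell_2$. For $h=(1,0)$, both subspaces in (1.3) equal $\operatorname{im}A$, which is dense and not closed. We have
$$\rho=\bigl(0,\ \lambda_0l+t^{-1}(A+tI)\nu\bigr),\qquad S=2\kappa\lambda_0+2\langle\nu,y\rangle .$$
If zero is a local solution, then $\rho\to0$. Since $\|\nu\|\le\lambda_0\|l\|+\|\rho\|$, the multiplier $\lambda_0$ stays away from zero. Since $A\nu\to0$, we have $\nu\to0$ weakly. Thus Theorem 1 gives the necessary condition $\kappa\ge0$.

## 4. THE OPTIMAL CONSTANT AND SUFFICIENT CONDITIONS

Less smoothness suffices in this section. We only require that $f$ and $\Phi$ be continuous near $x_*$ and have Taylor expansions at $x_*$, of orders 2 and 3 respectively, with Peano remainders. The symbols $f',\dots,\Phi'''$ denote the bounded symmetric multilinear coefficients of these expansions.

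Fix $R,N,\gamma>0$. Let $x=x_*+th+u$ with $\|h\|\le R$ and $\|u\|\le Nt$, and let $|\lambda_0|+\|\nu\|=1$. Then, for small $t$,
$$\bigl|t\lambda_0f(x)+\langle\nu,\Phi(x)\rangle-\ell-t\langle\rho,u\rangle-\tfrac12H_\nu[u,u]\bigr|\le\gamma(t^3+\|u\|^2). \tag{4.1}$$
Indeed, the left-hand side is at most $ct^2\|u\|+o(t^3)$, and $ct^2\|u\|\le\gamma\|u\|^2+c^2t^4/(4\gamma)$.

Call $q\colon Z^*\times X\to\mathbb R$ a *convex majorant* if $q(\nu,w)$ is continuous in $\nu$, is convex and positively homogeneous of degree 2 in $w$, and satisfies $q(\nu,w)\ge H_\nu[w,w]$. An example is $\omega(\nu)\|w\|^2$, where
$$\omega(\nu)=\sup_{\|w\|\le1}H_\nu[w,w]\le\|H_\nu\| .$$

**Theorem 2.** *Let $\dim Z<\infty$, let $x_*$ be a local solution of* (1.1), *and let $q$ be a convex majorant. Let $R>0$ and $\varepsilon\in(0,1]$.*

*Then there is $t_0>0$ such that, for every $t\in(0,t_0]$ and every $h\in\Pi_R(t)$, some normalized pair satisfies*
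$$S+\frac2{\sqrt t}\langle\rho,w\rangle+q(\nu,w)\ge-\varepsilon(1+\|w\|^2)\qquad\forall\,w\in X. \tag{4.2}$$
*In particular, the pair can be chosen so that*
$$S+\varepsilon\ge\frac{\|\rho\|^2}{t\,(\omega(\nu)+\varepsilon)}. \tag{4.3}$$

**Proof.** There is $c_0>0$ such that
$$\tfrac12t^3S+\tfrac14t^3\le c_0t^2 \tag{4.4}$$
for all normalized pairs, all $t\le1$, and all $h\in\Pi_R(t)$. Take $N=(4c_0/\varepsilon)^{1/2}$, and set
$$\Omega=B_{Nt},\qquad P=(-\infty,0)\times Q,\qquad\Psi(u)=\bigl(tf(x_*+th+u),\ \Phi(x_*+th+u)\bigr).$$
For small $t$, local optimality gives $\Psi(\Omega)\cap P=\varnothing$. By (4.1), Lemma 2 applies with $\alpha=(\lambda_0,\nu)$ and
$$\psi(\alpha,u)=\ell+t\langle\rho,u\rangle+\tfrac12q(\nu,u)+\tfrac\varepsilon4(t^3+\|u\|^2).$$
We obtain a normalized pair for which the convex function $\chi=\psi(\alpha,\cdot)-\sigma(\nu)$ is nonnegative on $\Omega$. By (4.4), $\chi(0)\le c_0t^2$.

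If $\|u\|>Nt$, convexity on the segment $[0,u]$ gives
$$\chi(u)\ge-\frac{\|u\|}{Nt}\chi(0)\ge-\frac{c_0}{N^2}\|u\|^2=-\frac\varepsilon4\|u\|^2 .$$
Thus $\chi(u)\ge-\frac\varepsilon4\|u\|^2$ on all of $X$. Substituting $u=t^{3/2}w$ and dividing by $t^3/2$ yields (4.2). To obtain (4.3), take $q=\omega(\nu)\|w\|^2$ and minimize over $w$. ∎

Let $\mathcal N=\{\nu\in Z^*\mid\Phi'^*\nu=0,\ \sigma(\nu)=0\}$ be the cone of abnormal multipliers. Fix $h\ne0$ and a closed complement $W$ of $\operatorname{lin}\{h\}$. For $\delta\in\mathbb R$, consider the following condition.

**Condition $(\mathrm S_\delta)$.** For every sufficiently small $t>0$, some normalized pair satisfies
$$S+\frac2{\sqrt t}\langle\rho,w\rangle+H_\nu[w,w]\ge\delta(1+\|w\|^2)\qquad\forall\,w\in W .$$

**Theorem 3.** (a) *If $(\mathrm S_\delta)$ holds for some $\delta>0$, then $f(x)\ge\delta t^2/4$ for all small $t>0$ and all feasible $x=x_*+th+u$ with $u\in W\cap B_t$.*

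(b) *Let $\dim Z<\infty$, and let $H_\nu$ be nonnegative on $W$ for every $\nu\in\mathcal N$. Suppose that $h\in\Pi_R(t)$ for some $R$ and all small $t$. If $x_*$ is a local solution of* (1.1), *then $(\mathrm S_\delta)$ holds for every $\delta<0$.*

**Proof.** (a) Feasibility gives $\langle\nu,\Phi(x)\rangle\le\sigma(\nu)$. Use (4.1) with $\gamma=\delta/4$ and $(\mathrm S_\delta)$ with $w=t^{-3/2}u$. They give $t\lambda_0f(x)\ge\delta t^3/4$. The assertion follows because $0\le\lambda_0\le1$.

(b) Let $\pi$ be the projection onto the closed convex cone $\mathcal N$ with respect to an inner product on $Z^*$. Fix $\varepsilon\in(0,1]$. For $w=sh+v$ with $v\in W$, put
$$q(\nu,w)=H_{\pi\nu}[v,v]+\bigl(\|\Phi''\|\,\|\nu-\pi\nu\|+\varepsilon\bigr)\|v\|^2+\bigl(\varepsilon^{-1}\|H_\nu[h,\cdot]\|^2+|H_\nu[h,h]|\bigr)s^2 .$$
This is a convex majorant. Take the pairs given by Theorem 2.

Inequality (4.2) with $\|w\|=t^{-1/2}$, together with (4.4), shows that $\rho$ is bounded. With $w=0$ it gives $S\ge-1$, so (3.5) holds. Hence all limit points of $\nu$ belong to $\mathcal N$, and $\|\nu-\pi\nu\|\to0$. For small $t$, we therefore have $q(\nu,w)\le H_\nu[w,w]+2\varepsilon\|w\|^2$ on $W$. Thus (4.2) implies $(\mathrm S_{-3\varepsilon})$. ∎

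For $\delta>0$, condition $(\mathrm S_\delta)$ forces $H_\nu$ to be uniformly positive definite on $W$. It is intended for irregular problems, where $\nu$ need not tend to zero.

The following example shows that (4.3) is sharp and that the right-hand side of (3.6) carries information lost in (3.7).

**Example 2.** Let $X=\mathbb R^5$ be Euclidean, with $x=(s,z,p,v,u)$ and $x_*=0$. Consider the problem
$$z+\kappa s^2-u\to\min,\qquad-\begin{pmatrix}sv&u\\u&p\end{pmatrix}\preceq0,\qquad p^2+v^2-sz\le0,\qquad-s-z\le0 .$$
Feasible points satisfy $s,z\ge0$ and $u^2\le svp\le s^2z/2$. Since $z+s^2/8\ge s\sqrt{z/2}$, zero is a solution whenever $\kappa\ge1/8$.

Put $h=(1,0,0,0,0)$. Its nonnegative multiples are the only directions $k$ satisfying $\langle f',k\rangle\le0$, $\Phi'k\in Q$, and $\Phi''[k,k]\in\operatorname{cl}(Q+\operatorname{im}\Phi')$. Moreover, $\operatorname{im}\Phi'+\Phi''[h,\ker\Phi']=Z$, so the constraints are 2-regular in the direction $h$.

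Write $\nu=(\Lambda,\mu_1,\mu_2)$ with $\Lambda\succeq0$ and $\mu_1,\mu_2\ge0$. If $(\xi,\zeta)\in T^3(h)$, then $\xi_u=0$, and the component $\zeta_1$ belonging to the first scalar constraint is nonpositive. For $\bar\lambda_0=1$ and $\bar\nu=(0,1,0)$ we get $\Theta=2\kappa-\zeta_1/3$. Thus (3.7) holds for every $\kappa\ge0$.

Now suppose that normalized pairs satisfy (4.3) with $\varepsilon(t)\to0$. Here
$$S=2\kappa\lambda_0-\frac{2\mu_2}{t^2},\qquad\rho=\Bigl(-\frac{\mu_2}t,\ \ \lambda_0-\mu_1-\frac{\mu_2}t,\ \ -\frac{\Lambda_{22}}t,\ \ -\Lambda_{11},\ \ -\lambda_0-\frac{2\Lambda_{12}}t\Bigr).$$
Since $S$ is bounded above, $\rho=O(\sqrt t)$. Hence $\Lambda\to0$, $\mu_2\to0$, and $\mu_1=\lambda_0+o(1)$, so $\lambda_0$ stays away from zero. Both $\omega(\nu)$ and $\|H_\nu\|$ equal $2\lambda_0+o(1)$. Furthermore,
$$\|\rho\|^2\ge\Lambda_{11}^2+\frac{\Lambda_{22}^2}{t^2}\ge\frac{2\Lambda_{11}\Lambda_{22}}t\ge\frac{2\Lambda_{12}^2}t=t\Bigl(\frac{\lambda_0^2}2+o(1)\Bigr).$$
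Therefore (4.3) forces $\kappa\ge1/8$.

Thus Theorem 2 determines exactly when zero is a local solution, whereas (3.7) does not exclude $0\le\kappa<1/8$. The same computation with $\kappa=1/8$ shows that $\omega(\nu)$ in (4.3) cannot be multiplied by a constant less than 1. It also shows that the factor 3 in (3.2) cannot be replaced by such a constant.

## 5. EXISTENCE OF ORDINARY LAGRANGE MULTIPLIERS

We return to the smoothness assumptions of Section 1. The factor $t+\|\nu\|$ in (3.3) can force $\nu/t$ to remain bounded even when no range is closed. Put
$$\Gamma=\{\xi\in X\mid\langle f',\xi\rangle\le0,\ \Phi'\xi\in Q\},$$
$$T^2(h)=\bigl\{\zeta\in Z\mid\operatorname{dist}\bigl(t\Phi'h+\tfrac12t^2\zeta,\ Q\bigr)=o(t^2),\ t\to0+\bigr\}.$$

**Theorem 4.** *Let $x_*$ be a local solution of* (1.1). *Suppose that $\langle f',h\rangle\le0$ and*
$$0\in\operatorname{int}\bigl(\operatorname{im}\Phi'+\Phi''[h,\Gamma]-Q\bigr),\qquad\Phi''[h,h]\in\operatorname{cl}\bigl(T^2(h)+\operatorname{im}\Phi'\bigr). \tag{5.1}$$

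*Then there is $\lambda\in Z^*$ such that*
$$f'+\Phi'^*\lambda=0,\qquad\sigma(\lambda)=0,\qquad f''[h,h]+\langle\lambda,\Phi''[h,h]\rangle\ge\sigma_{T^2(h)}(\lambda). \tag{5.2}$$

**Proof.** Since $T^2(h)\ne\varnothing$, we have $h\in\Pi_R(t)$ for some $R$ and all small $t$. Take the pairs of Theorem 1 and put $b=1+\|\rho\|/t$.

By (F3), there is $\delta>0$ such that every $z\in B_\delta$ has the form $\Phi'\eta+\Phi''[h,\xi]-y$ with $\eta\in B_1$, $\xi\in\Gamma\cap B_1$, and $y\in Q$. For such $z$,
$$\begin{aligned}\langle\nu,z\rangle&=\langle\Phi'^*\nu,\eta\rangle+\langle\rho,\xi\rangle-\lambda_0\langle f',\xi\rangle-t^{-1}\langle\nu,\Phi'\xi\rangle-\langle\nu,y\rangle\\&\ge-\|\Phi'^*\nu\|-\|\rho\|-(1+t^{-1})\sigma(\nu).\end{aligned} \tag{5.3}$$
By (3.5), this gives $\|\nu\|\le c(t+\|\rho\|)$. Combining it with (3.3), we find constants $c_1,c_2>0$ such that
$$\|\nu\|/t\le c_1b,\qquad(b-1)^2\le c_2b\,(S+2). \tag{5.4}$$

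For each fixed $\zeta\in T^2(h)$, we have $\sigma(\nu)\ge\langle\nu,t\Phi'h+\frac12t^2\zeta\rangle-o(t^2)\|\nu\|$. Consequently,
$$S\le\lambda_0f''[h,h]+\langle\nu/t,\ \Phi''[h,h]-\zeta\rangle+o(1)\|\nu\|/t . \tag{5.5}$$
Put $\gamma=1/(4c_1c_2)$. By (5.1), there are $\zeta\in T^2(h)$ and $\xi\in X$ with $\|\Phi''[h,h]-\zeta-\Phi'\xi\|\le\gamma$. Relations (3.5), (5.4), and (5.5) give, for small $t$,
$$S+2\le c(1+tb)+(\gamma+o(1))c_1b\le c+2\gamma c_1b .$$
Hence $(b-1)^2\le cb+b^2/2$, and $b$ is bounded.

It follows that $\rho=O(t)$, $\nu=O(t)$, $\lambda_0\to1$, and $\sigma(\nu/t)=O(t)$. Let $\lambda$ be a weak-star limit point of the bounded family $\nu/t$. The definition of $\rho$ gives the first relation in (5.2). Lower semicontinuity of $\sigma$ gives the second. The third follows by passing to the limit in (5.5) for each $\zeta\in T^2(h)$, since $S\ge-\varepsilon(t)$. ∎

**Remark 1.** Omitting $\langle f',\xi\rangle\le0$ from the definition of $\Gamma$ turns the first condition in (5.1) into 2-regularity with respect to $Q$ (cf. [4]). The computation (5.3) then gives $\|\nu\|\le c(\lambda_0+t+\|\rho\|)$. Thus, under 2-regularity, $\bar\lambda_0>0$ in Corollary 1.

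Conclusion (5.2) is classical under Robinson's condition $0\in\operatorname{int}(\operatorname{im}\Phi'-Q)$; see [17] and [15, Theorem 3.45]. If $T^2(h)\ne\varnothing$, Robinson's condition implies (5.1), because $0\in\Gamma$ and $T^2(h)+\mathbb R_+Q\subset T^2(h)$. The converse is false.

**Example 3.** Let $X=\mathbb R\times\ell_2\times\ell_2$, $Z=\ell_2$, $Q=\{0\}$, $x_*=0$, and $\Phi(s,u,v)=Au+sv$ with $A$ compact. Let $f$ be twice differentiable at zero with $f'=(0,l,0)$. Robinson's condition fails. However, for $h=(1,0,0)$ we have $\Phi''[h,\Gamma]=Z$ and $\Phi''[h,h]=0\in T^2(h)$, so (5.1) holds. Local optimality therefore forces $l$ to lie in $\operatorname{im}A^*$, and not merely in its closure.

## 6. THE MATHEMATICAL PROGRAMMING PROBLEM

We now specialize to (1.2). Theorem 4 shows that surjectivity in the Mangasarian–Fromovitz condition can be weakened as follows.

**Corollary 2.** *Let $x_*$ be a local solution of* (1.1), (1.2). *Suppose that $\operatorname{im}F'$ is dense and that some $\bar\xi\in\ker F'$ satisfies $g'\bar\xi<0$. Let $\langle f',h\rangle\le0$ and $\Phi'h\in K$, and let $\operatorname{im}F'+F''[h,\ker F']$ have finite codimension.*

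*Then there is $\lambda\in K^\circ$ with $f'+\Phi'^*\lambda=0$ and $f''[h,h]+\langle\lambda,\Phi''[h,h]\rangle\ge0$.*

**Proof.** The existence of $\bar\xi$ gives $\operatorname{im}\Phi'\pm K=\operatorname{im}F'\times\mathbb R^m$. This subspace is dense and $K\subset T^2(h)$, so the second condition in (5.1) holds.

The subspace $X_0=\ker\Phi'\cap\ker f'\subset\Gamma$ has finite codimension in $\ker F'$. Hence $\operatorname{im}F'+F''[h,X_0]$ is a dense operator range of finite codimension. By (F2), it equals $Y$. This gives the first condition in (5.1), and Theorem 4 applies. ∎

Finally, we return to the hypotheses of [1].

**Theorem 5.** *Let $x_*$ be a local solution of* (1.1), (1.2), *let $h\in C_2$, and assume* (1.3). *Let $w\in X$ satisfy*
$$\langle f',w\rangle\le0,\qquad\Phi'w\in K,\qquad\Phi''[h,w]\in K+\operatorname{im}\Phi' .$$

*Then there are $\lambda_0\ge0$ and $\nu^1,\nu^2\in K^\circ$, with $(\lambda_0,\nu^2)\ne0$, that satisfy* (1.4) *and*
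$$\frac{\partial^2L_2}{\partial x^2}\Bigl(x_*,h,\lambda_0,\nu^1,\tfrac13\nu^2\Bigr)[h,h]+\langle\nu^2,\Phi''[w,w]\rangle\ge0. \tag{6.1}$$
*If $\dim Y<\infty$, the smoothness assumed in Section* 4 *suffices.*

**Proof.** Apply Theorem 1 to the directions $h_t=h+\sqrt t\,w$. If $\dim Y<\infty$, use (4.3) instead. Put $\nu^2=\nu$ and $\nu^1=\nu/t$; both belong to $K^\circ$. By (3.5) and the assumptions on $h$ and $w$,
$$\langle\nu^1,\Phi''[h,h]\rangle\le c(1+\|\rho\|),\qquad\langle\nu^1,\Phi''[h,w]\rangle\le c(1+\|\rho\|).$$
Moreover,
$$\langle\nu^1,\Phi''[h_t,h_t]\rangle=\langle\nu^1,\Phi''[h,h]\rangle+2\sqrt t\,\langle\nu^1,\Phi''[h,w]\rangle+\langle\nu^2,\Phi''[w,w]\rangle .$$
Let $E$ denote the left-hand side of (6.1). The last two terms of (3.1) are nonpositive for $h_t$, so
$$-\varepsilon(t)\le S\le E+c\sqrt t\,(1+\|\rho\|),\qquad E\le c(1+\|\rho\|).$$
Since $\|\rho\|^2\le ct(S+1)$, we obtain $\rho=O(\sqrt t)$ and $E\ge-o(1)$. Replacing $h_t$ by $h$ changes $\rho$ by $O(\sqrt t)$, and $\Phi'^*\nu^2=O(t)$. Thus $(\lambda_0,\nu^1,\nu^2)$ satisfies the sign conditions exactly, and satisfies (1.4) and (6.1) up to errors tending to zero.

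By (1.3) and (F2), the adjoint of the operator
$$(\xi,\eta)\mapsto(F'\xi,\ F''[h,\xi]+F'\eta)$$
has closed range. The linear operator that defines (1.4) on $\mathbb R\times Z^*\times Z^*$ is obtained from this adjoint by adding finitely many scalar variables. Its range is therefore closed as well.

The sign conditions and (6.1) form a finite system of continuous linear inequalities. By (F1), the whole system has an exact solution at distance $o(1)$ from $(\lambda_0,\nu^1,\nu^2)$. Since $\lambda_0+\|\nu^2\|=1$, the first and third components of this solution are not both zero when $t$ is small. ∎

The case $w=0$ is [1, Theorem 4]. Other choices of $w$ give strictly more, even in the plane.

**Example 4.** Let $X=\mathbb R^2$, $x_*=0$, $f(x)=-x_1$, and $g(x)=(x_1^3-x_2^2,\ x_2^2-3x_1^3)$, with no equality constraints. Then $C_2=\mathbb R_+\times\{0\}$. Conditions (1.4) and (1.5) hold for every $h\in C_2$ with $\lambda_0=0$, $\nu^1=0$, and $\nu^2=(1,0)$.

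Take $h=(1,0)$ and $w=(0,\sqrt2)$. Condition (1.4) forces $\lambda_0=0$, and hence $\nu^2\ne0$. The left-hand side of (6.1) is then $-2\langle\nu^2,(1,1)\rangle<0$. By Theorem 5, zero is not a local solution.
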